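\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[authoryear,round]{natbib}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\E{\mathrm{E}}
\def\tr{\mathrm{tr}}
\def\im{\mathrm{i}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\cR}{\boldsymbol{\mathcal{R}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{A short proof of $\ell^2$ weak convergence\\ in high-dimensional linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Fujimori and Tsukuda that the rescaled error of the post-selection least squares estimator converges weakly in $\ell^2$ when finitely many regression coefficients are large and a growing number are small.
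The idea is to pass to the limit in the normal equations before solving them.
One Taylor expansion of a characteristic function handles the noise, the Gram matrix, and the omitted small coefficients together, and the continuous mapping theorem then gives convergence in $\ell^2$.
No Hilbert space tightness criterion, law of large numbers, or central limit theorem is invoked.
The same argument covers non-negligible small coefficients and, under a moment condition, leads to necessary and sufficient conditions for convergence.
\end{abstract}

\noindent
\textbf{Keywords:} characteristic function; linear regression; post-selection estimator; sparsity; weak convergence.

\section{Introduction}\label{sec:intro}

We give a simpler proof of the main theorem of \citet[Theorem~2.3]{FT2026}.
The theorem concerns the estimator obtained by thresholding a preliminary estimator and refitting by least squares.
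It states that the rescaled error of this estimator has a Gaussian limit in $\ell^2$, even though the number of nonzero coefficients may diverge, and it underlies the tests and simultaneous confidence bands in that paper.
We prove it with no additional assumptions and without using any lemma from that paper.
The proofs are collected in Section~\ref{sec:proof}.

Least squares after variable selection has a long literature.
Consistent selection lets one replace the post-selection estimator by the estimator in a fixed submodel \citep{potscher1991}.
In high dimensions, this principle gives asymptotic normality on the true support \citep{liuyu2013} and coordinatewise normality about the submodel parameter when weak signals are present \citep{zhao2021}; rates of convergence without exact selection are due to \citet{belloni2013}.
In a fixed, possibly misspecified submodel, the estimator is a function of the Gram matrix and the score, which are usually treated by a law of large numbers and a central limit theorem, respectively \citep{white1980,kuchibhotla2018}.
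Omitted coefficients of order $n^{-1/2}$ are known to shift the mean of the limit \citep{hjort2003}.

Weak convergence in $\ell^2$ was obtained for fixed sparsity by \citet[Theorem~2.9]{FT2024} and for diverging sparsity by \citet{FT2026}.
Both proofs rest on the Hilbert space criterion of \citet[Theorem~1.8.4]{vdVW2023}, which asks for asymptotic finite-dimensionality and for convergence of every linear functional.
To verify the second condition, \citet{FT2026} linearize the estimator by writing a normalized score in two ways.
They then bound an empirical cross product of the strong and weak covariates, replace the sample Gram matrix by its limit using a law of large numbers for triangular arrays, and apply a Lyapunov-type central limit theorem.
We know of no other proof of their theorem.

Two observations remove these steps.
First, with probability tending to one, the whole error vector equals a fixed continuous function of the Gram matrix and the score, minus a deterministic vector.
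Convergence of this finite-dimensional pair therefore gives convergence in $\ell^2$ directly, with no linearization and no tightness argument.
Second, a linear functional of the pair is a single normalized sum of independent and identically distributed (i.i.d.) variables.
The Gram matrix and the weak signals perturb its summand by an amount that vanishes in $L^3$, so they affect the limit only through their expectations and need no limit theorems of their own.
The expansion that shows this is the one in the textbook proof of the central limit theorem, and the short thresholding step is the argument of \citet[Lemma~2.1]{FT2026}.
The tools are thus classical, and our contribution is to reduce the theorem to this one computation.
The computation also gives the mean-shift result of \citet[Theorem~6.2]{FT2026}, to which we add a converse.

Our notation follows \citet{FT2026}.
We put $[k]=\{1,\ldots,k\}$ and denote the $\ell^q$ norm by $\|\cdot\|_q$.
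Subvectors and submatrices are written $\bs v_T$ and $(\bs A)_{T,T'}$, and $\im$ is the imaginary unit.
For a real random variable $X$, let $\|X\|_{L^q}=(\E|X|^q)^{1/q}$ and $\|X\|_{\psi_2}=\inf\{C>0:\E\exp(X^2/C^2)\le2\}$; for a random vector, let $\|\bs X\|_{\psi_2}=\sup_{\|\bs u\|_2=1}\|\bs u^\top\bs X\|_{\psi_2}$.
Since $t^3\le 6(e^t-1)$ for $t\ge0$,
\begin{equation}\label{eq:L6}
\|X\|_{L^6}\le 2\|X\|_{\psi_2}.
\end{equation}
The arrows $\to^d$ and $\to^p$ stand for convergence in distribution and in probability, and all limits refer to $n\to\infty$.

\section{Model setup and main result}\label{sec:model}

The observations follow the linear model
\[
Y_{i}=\bs\theta_{0}^\top\bs Z_{i}+\epsilon_{i},\qquad i\in[n],
\]
where $\bs\theta_0\in\R^{p_n}$ and the pairs $(\bs Z_i,\epsilon_i)$ are i.i.d.
The covariate vector $\bs Z_1$ and the error $\epsilon_1$ are independent and centered, and $\E\epsilon_1^2=\sigma^2>0$.
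Both $\bs\theta_0$ and the law of $(\bs Z_1,\epsilon_1)$ may vary with $n$, although we omit this from the notation.
For a constant $\gamma>0$, put
\[
T:=\{j\in[p_n]:|\theta_{0j}|>\gamma\},\qquad
T_{0,n}:=\{j\in[p_n]:\theta_{0j}\neq0\},
\]
and let $s:=|T|$ and $s_{0,n}:=|T_{0,n}|$.
The set $T$ is called $T_\gamma$ by \citet{FT2026}.
Let $\{\eta_n\}$ be a positive sequence.

\begin{assumption}\label{a:sparsity}
Neither $T$ nor $\sigma^2$ depends on $n$, and $|\theta_{0j}|\le\eta_n$ for all $j\in[p_n]\setminus T$.
\end{assumption}

We are given a preliminary estimator $\hat{\bs\theta}_n$ and a sequence $r_n\to0$ for which the event
\[
\Omega_n:=\{\|\hat{\bs\theta}_n-\bs\theta_0\|_\infty\le r_n\}
\]
has probability tending to one.
A threshold $\tau_n$ selects the set $\hat T_n:=\{j\in[p_n]:|\hat\theta_{nj}|>\tau_n\}$.

\begin{assumption}\label{a:threshold}
The threshold satisfies $r_n+\eta_n<\tau_n<\gamma-r_n$.
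\end{assumption}

The refitted estimator $\tilde{\bs\theta}_n$ vanishes outside $\hat T_n$ and solves the normal equations
\begin{equation}\label{eq:normal}
\sum_{i=1}^n\bs Z_{i\hat T_n}\bigl(Y_i-\bs Z_{i\hat T_n}^\top\tilde{\bs\theta}_{n\hat T_n}\bigr)=\bs0 .
\end{equation}
If there are several solutions, any measurable choice is allowed.
Appending zeros, we regard
\[
\cR_n:=n^{1/2}(\tilde{\bs\theta}_n-\bs\theta_0)
\]
as a random element of $\ell^2$.
Let $\bs J_n:=\E[\bs Z_1\bs Z_1^\top]$.

\begin{assumption}\label{a:regularity}
\begin{enumerate}
\item[(i)] The matrices $(\bs J_n)_{T,T}$ converge to a positive definite matrix $\bs J$.
\item[(ii)] The norms $\|\epsilon_1\|_{\psi_2}$ and $\max_{j\in[p_n]}\|Z_{1j}\|_{\psi_2}$ are bounded in $n$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:energy}
For some constant $\kappa\in[0,1/2]$,
\[
\|\bs Z_{1T_{0,n}}\|_{\psi_2}=O(s_{0,n}^{\kappa})
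\quad\text{and}\quad
n s_{0,n}^{1+2\kappa}\eta_n^2\to0 .
\]
\end{assumption}

\begin{theorem}[Asymptotic normality; \citealp{FT2026}]\label{thm:main}
Under Assumptions~\ref{a:sparsity}--\ref{a:energy}, we have $\cR_n\to^d\cR$ in $\ell^2$.
Here $\cR$ is the centered Gaussian element of $\ell^2$ with
\[
\langle\bs u,\cR\rangle\sim\mathrm N(0,\sigma^2\bs u_T^\top\bs J^{-1}\bs u_T),\qquad\bs u\in\ell^2 .
\]
\end{theorem}

\begin{remark}
Each of Assumptions~\ref{a:sparsity}--\ref{a:energy} is implied by the assumption with the same number in \citet{FT2026}, so Theorem~\ref{thm:main} contains their Theorem~2.3 in full.
We have left out their uniform bounds on $\|\bs\theta_0\|_\infty$ and on the smallest eigenvalue of $(\bs J_n)_{T,T}$, which are not needed.
\end{remark}

The proof treats the weak signals as part of the noise.
Write the model as
\begin{equation}\label{eq:model}
Y_i=\bs x_i^\top\bs\theta_{0T}+\epsilon_i+w_i,\qquad
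\bs x_i:=\bs Z_{iT},\qquad
w_i:=\sum_{j\in[p_n]\setminus T}\theta_{0j}Z_{ij},
\end{equation}
and define the Gram matrix and the score by
\[
\bs G_n:=n^{-1}\sum_{i=1}^n\bs x_i\bs x_i^\top,\qquad
\bs S_n:=n^{-1/2}\sum_{i=1}^n\bs x_i(\epsilon_i+w_i).
\]
Let $\bs h_n\in\ell^2$ have coordinates $n^{1/2}\theta_{0j}$ for $j\in[p_n]\setminus T$ and zero otherwise.
Let $\iota:\R^s\to\ell^2$ be the isometry that places a vector on the coordinates in $T$.
We will find the joint limit of $(\bs G_n,\bs S_n)$ and then use the identity $\cR_n=\iota\bs G_n^{-1}\bs S_n-\bs h_n$, which holds with probability tending to one.

\section{Characterizing convergence with non-negligible weak signals}\label{sec:local}

The proof of Theorem~\ref{thm:main} shows that the weak signals reach the limit through two deterministic quantities only, namely $\bs h_n$ and
\[
\bs b_n:=n^{1/2}\E[\bs x_1w_1]=(\bs J_n)_{T,\,T_{0,n}\setminus T}\,(\bs h_n)_{T_{0,n}\setminus T}.
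\]
This remains true when Assumption~\ref{a:energy} is replaced by the following weaker condition.

\begin{assumption}\label{a:small}
$\|w_1\|_{L^6}\to0$.
\end{assumption}

\begin{theorem}\label{thm:local}
Under Assumptions~\ref{a:sparsity}--\ref{a:regularity} and~\ref{a:small}, the sequence $\{\cR_n\}$ converges in distribution in $\ell^2$ if and only if $\bs h_n\to\bs h$ in $\ell^2$ and $\bs b_n\to\bs b$ in $\R^s$ for some $\bs h$ and $\bs b$.
In that case,
\[
\cR_n\to^d\cR+\iota\bs J^{-1}\bs b-\bs h\quad\text{in }\ell^2 .
\]
In particular, $\cR_n\to^d\cR$ if and only if $\bs h_n\to\bs0$ and $\bs b_n\to\bs0$.
\end{theorem}

\begin{remark}
\citet[Theorem~6.2]{FT2026} obtain this limit when $\bs h_n$ and $\bs b_n$ converge and $\|\bs Z_{1T_{0,n}}\|_{\psi_2}$ is bounded.
Then \eqref{eq:L6} gives $\|w_1\|_{L^6}\le 2n^{-1/2}\|\bs h_n\|_2\|\bs Z_{1T_{0,n}}\|_{\psi_2}\to0$, so their result is a case of Theorem~\ref{thm:local}.
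The necessity of the condition on $\bs h_n$ extends their Example~2.
\end{remark}

\begin{example}
Suppose that Assumptions~\ref{a:sparsity}--\ref{a:regularity} hold with $T=[s]$ and $p_n>s$.
For some $\Delta>0$ and all large $n$, let
\[
\theta_{0j}=n^{-(1+\Delta)/2}(j-s)^{-1},\qquad s<j\le p_n .
\]
This is the decay used in the simulations of \citet{FT2026}, continued over all coordinates.
Assumption~\ref{a:energy} would force $p_n=o(n^\Delta)$.
On the other hand, $\|\bs h_n\|_2$, $n^{1/2}\|w_1\|_{L^6}$, and $\|\bs b_n\|_2$ are all $O(\|\bs h_n\|_1)$ by the triangle inequality, and $\|\bs h_n\|_1\le n^{-\Delta/2}(1+\log p_n)$.
Theorem~\ref{thm:local} therefore gives $\cR_n\to^d\cR$ as soon as $\log p_n=o(n^{\Delta/2})$.
\end{example}

\section{Proofs}\label{sec:proof}

Theorem~\ref{thm:main} requires only the following two textbook facts \citep[Theorems~2.13, 18.10, and~18.11]{vdV1998}.
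\begin{itemize}
\item \emph{L\'evy's continuity theorem.}
If the characteristic functions of random vectors $\bs V_n$ in $\R^d$ converge pointwise to that of $\bs V$, then $\bs V_n\to^d\bs V$.
\item \emph{The continuous mapping theorem.}
Let $g$ be a Borel map between separable normed spaces that is almost surely continuous at $\bs V$.
If $\bs V_n\to^d\bs V$ and $\|\bs U_n-g(\bs V_n)\|\to^p0$, then $\bs U_n\to^d g(\bs V)$.
\end{itemize}
When $T$ is empty, every term involving $\iota$ is read as zero and step (ii) below is not needed.

\subsection{Proof for Section~\ref{sec:model}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) \emph{Size of the weak signals.}
The vector $\bs h_n$ is supported in $T_{0,n}$, and its entries are at most $n^{1/2}\eta_n$ in absolute value.
By \eqref{eq:L6} and Assumption~\ref{a:energy},
\begin{equation}\label{eq:weak}
\|\bs h_n\|_2\le(ns_{0,n})^{1/2}\eta_n\to0,\qquad
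n^{1/2}\|w_1\|_{L^6}\le2(ns_{0,n})^{1/2}\eta_n\|\bs Z_{1T_{0,n}}\|_{\psi_2}\to0 .
\end{equation}

(ii) \emph{Limit of the normal equations.}
Fix $\bs A\in\R^{s\times s}$ and $\bs a\in\R^s$.
Then $\tr(\bs A\bs G_n)+\bs a^\top\bs S_n=n^{-1/2}\sum_{i=1}^n\xi_i$ with the i.i.d.\ summands
\[
\xi_i:=\bs a^\top\bs x_i\epsilon_i+\bigl\{\bs a^\top\bs x_iw_i+n^{-1/2}\bs x_i^\top\bs A\bs x_i\bigr\}.
\]
The first term has mean zero and variance $\sigma^2\bs a^\top(\bs J_n)_{T,T}\bs a$.
By Assumption~\ref{a:regularity}, $\epsilon_1$ and the coordinates of $\bs x_1$ are bounded in $L^6$.
As $\|UV\|_{L^3}\le\|U\|_{L^6}\|V\|_{L^6}$, the first term is bounded in $L^3$ and the term in braces tends to zero in $L^3$.
Hence $\E|\xi_1|^3=O(1)$ and $\E\xi_1^2\to\sigma^2\bs a^\top\bs J\bs a$, while \eqref{eq:weak} gives
\begin{equation}\label{eq:mean}
n^{1/2}\E\xi_1=n^{1/2}\E[\bs a^\top\bs x_1w_1]+\tr\{\bs A(\bs J_n)_{T,T}\}\to\tr(\bs A\bs J).
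\end{equation}
Put $z:=\im\,\tr(\bs A\bs J)-\sigma^2\bs a^\top\bs J\bs a/2$.
Since $|e^{\im t}-1-\im t+t^2/2|\le|t|^3/6$ for real $t$,
\[
\E\exp\bigl[\im\{\tr(\bs A\bs G_n)+\bs a^\top\bs S_n\}\bigr]
=\bigl\{\E\exp(\im n^{-1/2}\xi_1)\bigr\}^n
=\Bigl(1+\frac{z+o(1)}{n}\Bigr)^n\to e^z .
\]
By L\'evy's theorem, $(\bs G_n,\bs S_n)\to^d(\bs J,\bs S)$, where $\bs S\sim\mathrm N_s(\bs0,\sigma^2\bs J)$.

(iii) \emph{Solving the normal equations.}
On $\Omega_n$ we have $|\hat\theta_{nj}|>\gamma-r_n>\tau_n$ for $j\in T$ and $|\hat\theta_{nj}|\le\eta_n+r_n<\tau_n$ for $j\notin T$.
Thus $\hat T_n=T$ there, and the definition \eqref{eq:normal} of $\tilde{\bs\theta}_n$ together with \eqref{eq:model} gives
\begin{equation}\label{eq:identity}
\bs G_n\cR_{nT}=\bs S_n,\qquad\cR_n=\iota\cR_{nT}-\bs h_n\qquad\text{on }\Omega_n .
\end{equation}
Let $g(\bs G,\bs v):=\iota\bs G^{-1}\bs v$ for invertible $\bs G$, and $g(\bs G,\bs v):=\bs0$ otherwise.
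This Borel map into $\ell^2$ is continuous at every point $(\bs J,\bs v)$.
By (ii), $\det\bs G_n\to^p\det\bs J>0$, so $\cR_n=g(\bs G_n,\bs S_n)-\bs h_n$ with probability tending to one.
As $\bs h_n\to\bs0$, the continuous mapping theorem yields $\cR_n\to^d\iota\bs J^{-1}\bs S$ in $\ell^2$.
This limit is $\cR$, because $\langle\bs u,\iota\bs J^{-1}\bs S\rangle=\bs u_T^\top\bs J^{-1}\bs S\sim\mathrm N(0,\sigma^2\bs u_T^\top\bs J^{-1}\bs u_T)$.
\end{proof}

\subsection{Proof for Section~\ref{sec:local}}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(i) \emph{Sufficiency.}
Suppose that $\bs h_n\to\bs h$ and $\bs b_n\to\bs b$.
In step (ii) of the preceding proof, the second and third moments of $\xi_1$ were handled using only $\|w_1\|_{L^6}\to0$, and the limit in \eqref{eq:mean} is now $\bs a^\top\bs b+\tr(\bs A\bs J)$.
The same expansion therefore gives $(\bs G_n,\bs S_n)\to^d(\bs J,\bs S+\bs b)$.
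Step (iii), applied with the map $g-\bs h$, then gives $\cR_n\to^d\iota\bs J^{-1}(\bs S+\bs b)-\bs h$, which is the stated limit.

(ii) \emph{Necessity.}
Suppose that $\cR_n\to^d\bs L$ in $\ell^2$.
Identity \eqref{eq:identity} is still available, since it uses only Assumptions~\ref{a:sparsity} and~\ref{a:threshold}.
It shows that the constants $\bs h_n$ converge in distribution to $\bs H:=\iota\bs L_T-\bs L$.
Choose $\bs h$ in the support of the law of $\bs H$.
For $\delta>0$, the function $f(\bs v):=\max(\delta-\|\bs v-\bs h\|_2,0)$ is bounded and continuous, so $f(\bs h_n)\to\E f(\bs H)>0$.
Thus $\|\bs h_n-\bs h\|_2<\delta$ for all large $n$, which proves $\bs h_n\to\bs h$.

Next, $\cR_{nT}=O_p(1)$, and $\bs G_n=O_p(1)$ because its entries are bounded in $L^1$.
Hence $\bs S_n=O_p(1)$ by \eqref{eq:identity}.
Moreover, $\E\bs S_n=\bs b_n$ and
\[
\E\|\bs S_n-\bs b_n\|_2^2\le\E\|\bs x_1(\epsilon_1+w_1)\|_2^2=O(1),
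\]
so the deterministic sequence $\{\bs b_n\}$ is bounded.
If $\bs b_n\to\bs b$ along a subsequence, the argument in (i) along that subsequence gives $\bs L_T\sim\mathrm N_s(\bs J^{-1}\bs b,\sigma^2\bs J^{-1})$, and so $\bs b=\bs J\,\E\bs L_T$.
The bounded sequence $\{\bs b_n\}$ thus has only one limit point, and it converges.

Finally, $\iota\bs J^{-1}\bs b$ and $\bs h$ have disjoint supports.
The limit is therefore centered exactly when $\bs b=\bs0$ and $\bs h=\bs0$, which proves the last assertion.
\end{proof}

\section{Concluding remarks}\label{sec:CR}

We derived the $\ell^2$ limit theorem of \citet{FT2026} from the joint limit of the coefficients of $s$ linear equations.
The diverging support size enters only through the bounds \eqref{eq:weak}, and sub-Gaussianity serves only to bound sixth moments.
Under Assumption~\ref{a:small}, the two deterministic sequences $\bs h_n$ and $\bs b_n$ decide whether a limit exists and where it is centered.

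Like the theorem itself, the argument needs the set of strong signals to be fixed and separated from the weak signals by the threshold.
Coefficients close to the threshold can leave the selected set random in the limit, and they are not covered here.

\begin{thebibliography}{99}

\bibitem[Belloni and Chernozhukov(2013)]{belloni2013}
Belloni, A. and V. Chernozhukov (2013).
Least squares after model selection in high-dimensional sparse models.
\emph{Bernoulli} 19, 521--547.

\bibitem[Fujimori and Tsukuda(2024)]{FT2024}
Fujimori, K. and K. Tsukuda (2024).
Two step estimations via the Dantzig selector for models of stochastic processes with high-dimensional parameters.
arXiv:2404.00888.

\bibitem[Fujimori and Tsukuda(2026)]{FT2026}
Fujimori, K. and K. Tsukuda (2026).
High-dimensional linear regression inference via $\ell^2$ weak convergence.
arXiv:2602.07480.

\bibitem[Hjort and Claeskens(2003)]{hjort2003}
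Hjort, N. L. and G. Claeskens (2003).
Frequentist model average estimators.
\emph{Journal of the American Statistical Association} 98, 879--899.

\bibitem[Kuchibhotla et~al.(2018)]{kuchibhotla2018}
Kuchibhotla, A. K., L. D. Brown, and A. Buja (2018).
Model-free study of ordinary least squares linear regression.
arXiv:1809.10538.

\bibitem[Liu and Yu(2013)]{liuyu2013}
Liu, H. and B. Yu (2013).
Asymptotic properties of Lasso+mLS and Lasso+Ridge in sparse high-dimensional linear regression.
\emph{Electronic Journal of Statistics} 7, 3124--3169.

\bibitem[P\"otscher(1991)]{potscher1991}
P\"otscher, B. M. (1991).
Effects of model selection on inference.
\emph{Econometric Theory} 7, 163--185.

\bibitem[van~der Vaart(1998)]{vdV1998}
van~der Vaart, A. W. (1998).
\emph{Asymptotic Statistics}.
Cambridge University Press.

\bibitem[van~der Vaart and Wellner(2023)]{vdVW2023}
van~der Vaart, A. W. and J. A. Wellner (2023).
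\emph{Weak Convergence and Empirical Processes: With Applications to Statistics} (2nd ed.).
Springer.

\bibitem[White(1980)]{white1980}
White, H. (1980).
Using least squares to approximate unknown regression functions.
\emph{International Economic Review} 21, 149--170.

\bibitem[Zhao et~al.(2021)]{zhao2021}
Zhao, S., D. Witten, and A. Shojaie (2021).
In defense of the indefensible: A very na\"ive approach to high-dimensional inference.
\emph{Statistical Science} 36, 562--577.

\end{thebibliography}

\end{document}
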